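# High Dimensional Non-Gaussian Causal Ordering Without Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a topological ordering of a linear non-Gaussian acyclic model with $p$ variables and in-degree at most $J$. The standardized errors have bounded moments of order $2K$, and each has a cumulant of some order between $3$ and $K$ that is bounded away from zero. Suppose the edge weights, measured in units of the error standard deviations, have magnitude in $[\rho,1/\rho]$. Then order $\rho^{-1}J\log(ep/J)+\rho^{-2}\log(p/\delta)$ observations suffice with probability $1-\delta$. We assume no bound on covariance eigenvalues, variances, out-degrees or depth, and no faithfulness or genericity. The rate is minimax optimal when $J\le1/\rho$. For $J\ge2$, recovering the edges in the same class takes at least order $p$ observations. A second algorithm permits arbitrarily large weights when the error variances lie in a known range.

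## 1 Introduction

Non-Gaussian errors make the graph of a linear structural equation model identifiable (Shimizu et al., 2006). The 2017 manuscript *High Dimensional Non-Gaussian DAG Selection*, whose results appear in developed form in Wang and Drton (2020), shows that a topological ordering can be found even when $p>n$. It bounds the in-degree and makes three assumptions on the joint distribution:

- the raw moments are at most $M_1$;
- the covariance matrix $\Sigma$ has eigenvalues at least $\lambda_{\min}$;
- a statistic $\tau$, built from moments of order $K$, exceeds $\gamma$ on every reversed edge.

With these constants fixed and log-concave data, $n\gg(\log p)^{2K}$ suffices.

Zhao et al. (2022) later gave a method based on topological layers, and Oh et al. (2025) reached a sample size of order $J\log(p/J)$ for sub-Gaussian errors. The most recent form of that bound also allows cycles (Oh et al., 2026). Its constants depend on upper and lower eigenvalue bounds for small principal submatrices of $\Sigma$, and it grows with the inverse square of an assumed dependence margin.

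Such assumptions exclude simple models. On a directed path with weights $2$ and i.i.d. errors, the last two variables have correlation $1-O(4^{-p})$, which no rescaling repairs. If $Y_1=\varepsilon_1$ and $Y_2=Y_1+\varepsilon_2$ with i.i.d. errors, exchangeability makes $\tau$ vanish in the wrong direction for every $K$.

We replace all three assumptions by conditions on individual edges and errors. Our main result is Theorem 3. Theorem 4 shows that its rates are optimal for each fixed $J$, and that the edge set can be exponentially harder to recover than the ordering. To our knowledge, this is the first logarithmic sample bound for non-Gaussian causal ordering that does not depend on the conditioning of $\Sigma$. The algorithms take the constants of the model class as inputs and search exhaustively, in time exponential in $J$.

The closest work is that of Daskalakis et al. (2025), who remove the condition number when the error variances are *equal*. They order the variables by residual variance, using order $\rho^{-4}J\log(p/J)$ observations. That criterion is unavailable here, because our first model class is closed under arbitrary rescaling of the variables.

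Several ideas are borrowed. Testing a candidate against all other small sets of variables comes from Misra et al. (2020) and Daskalakis et al. (2025). Finding the errors before the ordering goes back to Shimizu et al. (2006). Removing whole layers follows Zhao et al. (2022). The second-order insensitivity of cumulants used in Section 6 also underlies the fast convergence of FastICA (Hyvärinen, 1999). Uniform median-of-means estimation follows Lugosi and Mendelson (2019) and Depersin (2020).

## 2 Notation

Let $\mathcal G$ be a DAG on $V=\{1,\dots,p\}$. We observe $n$ independent copies of $Y$, where
$$Y_v=\sum_{u\in\mathrm{pa}(v)}\beta_{vu}Y_u+\sigma_v\varepsilon_v .$$
Here $\sigma_v>0$, the edge weights are nonzero, and the $\varepsilon_v$ are independent with mean $0$ and variance $1$. Let $\kappa_{rv}$ be the $r$th cumulant of $\varepsilon_v$. The *standardized weight* $b_{vu}=\beta_{vu}\sigma_u/\sigma_v$ is unchanged when the variables are rescaled.

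Fix $K\ge3$, $M<\infty$ and $\kappa>0$. For $1\le J<p$, $0<\rho\le1/2$ and $L\ge1$, consider these conditions.

- **(C1)** $|\mathrm{pa}(v)|\le J$ for all $v$.
- **(C2)** $\mathbb E\varepsilon_v^{2K}\le M$ and $\max_{3\le r\le K}|\kappa_{rv}|\ge\kappa$ for all $v$.
- **(C3)** $|b_{vu}|\ge\rho$ whenever the edge $u\to v$ is the only directed path from $u$ to $v$.
- **(C4)** $|b_{vu}|\le1/\rho$ for every edge.
- **(C5)** $1\le\sigma_v\le L$ for all $v$.

We assume (C1)–(C3) throughout. Conditions (C4) and (C5) are alternatives, and only one is needed. The positive constants $c$ (small) and $C$ (large), and those in $O(\cdot)$, depend only on $K,M,\kappa$.

A *form* is a random variable $F=\sum_vF[v]\,Y_v$. Its *support* is $\{v:F[v]\ne0\}$, and it is *$s$-sparse* if the support has at most $s$ elements. Put $\langle F,Z\rangle=\mathbb E(FZ)$ and $\|F\|^2=\langle F,F\rangle$. A *unit* form has norm $1$. For forms chosen from the data, expectations refer to a fresh copy of $Y$.

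The errors are $(J+1)$-sparse forms and make up an orthonormal basis. We call $F_j=\langle F,\varepsilon_j\rangle$ the $j$th *loading* of $F$. The structural equations give
$$\sigma_z\,\varepsilon_j[z]=\begin{cases}1,&j=z,\\-b_{jz},&z\in\mathrm{pa}(j),\\0,&\text{otherwise.}\end{cases}\tag{1}$$
A set $U$ is *ancestral* if it contains the parents of its members. The forms supported in such a set are exactly the span of $\{\varepsilon_j:j\in U\}$. A *sink* of $U$ is a member with no child in $U$.

For $2\le r\le K$, the joint cumulant of $r-1$ copies of $F$ and one copy of $Z$ is
$$T_r(F,Z)=\sum_j\kappa_{rj}F_j^{r-1}Z_j.\tag{2}$$
In particular $T_2(F,Z)=\langle F,Z\rangle$. Condition (C2) gives a constant $\Lambda\ge1$ with $|\kappa_{rj}|\le\Lambda$. By Hölder's inequality, the multilinear form behind (2) has norm at most $\Lambda$. Hence $T_r$ is Lipschitz on bounded sets, with constants free of $p$.

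## 3 Parameter and test statistic

For $3\le r\le K$, define
$$\begin{aligned}\tau_r(R,Z)&=T_r(R,Z)-T_r(R,R)\,T_2(R,Z),\\ \psi_r(R,Z)&=T_r(Z,R)-T_2(R,Z)^{r-2}\,T_r(R,Z).\end{aligned}$$
For unit $R$, the first is a cumulant version of the parameter of Wang and Drton. The second removes the need for generic parameter values.

**Theorem 1.** *Let $R$ be a unit form and let $d(R)=\min_{k,\pm}\|R\pm\varepsilon_k\|$.*

1. *If $d(R)=0$, then $\tau_r(R,Z)=\psi_r(R,Z)=0$ for all $r$ and all forms $Z$.*
2. *If $d(R)>0$, then $\psi_r(R,\varepsilon_k)\ne0$ for some $r$ and $k$.*
3. *If $R$ is $(J+1)$-sparse and $\max_{3\le r\le K}|T_r(R,R)|\ge\kappa/4$, then some $r$ and some unit $(2J+2)$-sparse $Z$ satisfy*
$$\max\{|\tau_r(R,Z)|,|\psi_r(R,Z)|\}\ge c\,d(R).$$

*Proof.* Statement 1 follows by substituting $R=\pm\varepsilon_k$ in (2). The same formula gives, for any $R$,
$$\psi_r(R,\varepsilon_k)=\kappa_{rk}R_k\,(1-R_k^{2r-4}).\tag{3}$$
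If $d(R)>0$, some $k$ has $0<|R_k|<1$, and (C2) gives Statement 2.

For Statement 3, note that $|T_r(R,R)|\le\Lambda\max_j|R_j|$. So some $k$ has $|R_k|\ge a:=\kappa/(4\Lambda)$. Replacing $R$ by $-R$ affects only the signs of the parameters, so take $R_k>0$. Choose $r\ge3$ with $|\kappa_{rk}|\ge\kappa$ and put $t=(1-R_k^2)^{1/2}$. Then $d(R)\le\sqrt2\,t$, and we may assume $t>0$. Let $t_0=\kappa a^K/(2\Lambda)$.

If $t\ge t_0$, then (3) gives $|\psi_r(R,\varepsilon_k)|\ge\kappa at^2\ge\kappa at_0t$.

If $t<t_0$, take $Z=(R-R_k\varepsilon_k)/t$. This form is unit, $(2J+2)$-sparse and independent of $\varepsilon_k$. From
$$T_2(R,Z)=t,\qquad T_r(R,Z)=t^{r-1}T_r(Z,Z),\qquad T_r(R,R)=\kappa_{rk}R_k^r+t^rT_r(Z,Z)$$
we obtain
$$|\tau_r(R,Z)|=t\,\bigl|t^{r-2}(1-t^2)T_r(Z,Z)-\kappa_{rk}R_k^r\bigr|\ge t(\kappa a^K-\Lambda t)\ge\kappa a^Kt/2.\qquad\square$$

## 4 Algorithm

Split the sample in half, and set $s=\min(p,3J+3)$. There are two small tolerances, $\eta$ and $\zeta$. The first half supplies estimates $\hat T_r$ and a finite ordered set $\mathcal N$ of $s$-sparse forms. Section 9 constructs them so that the following hold with high probability.

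- **(A1)** $|\hat T_r(F,Z)-T_r(F,Z)|\le\eta\|F\|^{r-1}\|Z\|$ for all $s$-sparse $F,Z$ and $2\le r\le K$.
- **(A2)** Every member of $\mathcal N$ has norm within $6\eta$ of $1$. Every unit $s$-sparse form is within $\eta$ of a member whose support is contained in its own.

The second half supplies estimates $\tilde T_r$. We call them *accurate at* $(F,Z)$ if
$$|\tilde T_r(F,Z)-T_r(F,Z)|\le\zeta\|F\|^{r-1}\|Z\|\qquad(2\le r\le K).$$
Accuracy will be needed at only $O(p^3)$ pairs, so the cost of a small $\zeta$ does not grow with $J$.

Define $\hat\tau_r$ and $\hat\psi_r$ by substituting $\hat T$ for $T$. For $R\in\mathcal N$, let $r(R)$ maximize $|\hat T_r(R,R)|$ over $3\le r\le K$. For a constant $C_1$, let $\mathcal E$ consist of the $(J+1)$-sparse $R\in\mathcal N$ with
$$|\hat T_{r(R)}(R,R)|\ge\kappa/2,\qquad \max_{r,\;Z\in\mathcal N}\max\{|\hat\tau_r(R,Z)|,|\hat\psi_r(R,Z)|\}\le C_1\eta .$$
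Call $R,R'\in\mathcal E$ *equivalent* if $|\hat T_2(R,R')|>1/2$. Write $\mathcal N(U)$ and $\mathcal E(U)$ for the members supported in $U$. Let $\mathcal R(U)$ contain the first member of each equivalence class in $\mathcal E(U)$.

**Algorithm 1 (ordering by sinks).** Start with $U=V$ and an empty list. While $U\ne\emptyset$:

1. For each $z\in U$, take the first $R\in\mathcal E(U)$ with $|\hat T_2(R,Z)|\le3\eta$ for all $Z\in\mathcal N(U\setminus z)$. Reject $z$ if there is none.
2. For this $z$ and $R$, put $\Pi F=F-(F[z]/R[z])R$. Accept $z$ if
$$|\tilde T_{r(R)}(R,\Pi R')|\le\kappa\rho/32\quad\text{for all }R'\in\mathcal R(U).$$
3. Place all accepted nodes at the front of the list and remove them from $U$.

**Algorithm 2 (ordering by roots).** Start with $\Theta=\emptyset$ and an empty list. While $\Theta\ne V$:

1. For each $v\notin\Theta$, take the first $R\in\mathcal E(\Theta\cup\{v\})$ with $|R[v]|\ge1/(2L)$. Reject $v$ if there is none.
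2. Compute the numbers $\tilde\phi_j(R)$ of Section 7, one for each $R^j\in\mathcal R(V)$. Accept $v$ if $|\tilde\phi_j(R)|\le\rho/8$ whenever $R^j$ is equivalent neither to $R$ nor to a member of $\mathcal E(\Theta)$.
3. Place all accepted nodes at the end of the list and add them to $\Theta$.

Each algorithm returns its list. If a step is undefined or a round accepts no node, it returns an arbitrary ordering.

## 5 Recovering the errors

**Lemma 1.** *There is a choice of $C_1$ for which (A1), (A2) and $\eta\le c$ imply the following.*

1. *Each $\varepsilon_k$ is within $\eta$ of a member of $\mathcal E(\mathrm{pa}(k)\cup\{k\})$.*
2. *Each $R\in\mathcal E$ is within $O(\eta)$ of $\varepsilon_k$ or $-\varepsilon_k$ for a unique $k$, called its label. Moreover $|\kappa_{r(R),k}|\ge\kappa/4$.*
3. *Two members are equivalent exactly when their labels agree. For ancestral $U$, the set of labels in $\mathcal E(U)$ is $U$.*

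*Proof.* Let $R$ be the approximation to $\varepsilon_k$ given by (A2). Theorem 1(1), (A1) and Lipschitz continuity show that $\hat\tau_r(R,Z)$ and $\hat\psi_r(R,Z)$ are $O(\eta)$, uniformly over $Z\in\mathcal N$. Also $\hat T_r(R,R)=\kappa_{rk}+O(\eta)$. A large $C_1$ therefore gives Statement 1.

Now let $R\in\mathcal E$. For small $\eta$, Theorem 1(3) applies to $R/\|R\|$. Approximating the form $Z$ of that theorem by a member of $\mathcal N$ gives $c\,d(R/\|R\|)\le C_1\eta+O(\eta)$. So $R$ has a label $k$, and $|\kappa_{r(R),k}|\ge\kappa/2-O(\eta)$.

Finally, $|\hat T_2(R,R')|$ is $1+O(\eta)$ for equal labels and $O(\eta)$ otherwise. A form supported in an ancestral set $U$ has no loading outside $U$, and every label in $U$ occurs by Statement 1. $\square$

## 6 Sink decision

The forms in $\mathcal E$ have error $O(\eta)$, but the decision in Algorithm 1 has bias only $O(\eta^2)$.

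**Lemma 2.** *Let $U$ be ancestral and $z\in U$. Assume*

1. *(C4), (A1) and (A2) hold;*
2. *$\tilde T$ is accurate at the pairs used to test $z$;*
3. *$\eta^2\le c\rho$ and $\zeta\le c\rho$.*

*Then Algorithm 1 accepts $z$ if and only if $z$ is a sink of $U$.*

*Proof.* If $z$ is a sink, then $U\setminus z$ is ancestral, so $\varepsilon_z$ is orthogonal to every form supported there. The form $R$ of Lemma 1(1) then passes Step 1, since $|\hat T_2(R,Z)|\le\eta\|Z\|(1+\|R\|)\le3\eta$.

Now let $z$ be arbitrary and suppose Step 1 selects $R$. Then $R[z]\ne0$, since otherwise $Z=R$ would violate the test. Let $j\in U$ be the label of $R$, and choose $e=\pm\varepsilon_j$ with $\|R-e\|=O(\eta)$. Put $\theta=\langle e,R\rangle=1+O(\eta)$. By Step 1, (A1) and (A2),
$$|\langle e,Z\rangle|\le C\eta\|Z\|\quad\text{for every $s$-sparse $Z$ supported in }U\setminus z.\tag{4}$$

On forms supported in $U$, define the linear functionals
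$$h(F)=F[z]/R[z],\qquad D(F)=\langle e,\Pi F\rangle=\langle e,F\rangle-\theta h(F).$$
Let $F$ be $(2J+2)$-sparse. Then $\Pi F$ is $s$-sparse and supported in $U\setminus z$, so (4) gives
$$\theta|h(F)|\le\|F\|+C\eta\{\|F\|+2|h(F)|\}.$$
For small $\eta$ it follows that
$$|h(F)|\le2\|F\|,\qquad\|\Pi F\|\le5\|F\|,\qquad|D(F)|\le C\eta\|F\|.\tag{5}$$

Let $R'\in\mathcal R(U)$ have label $k$. For the appropriate sign, $R'\mp\varepsilon_k$ is $(2J+2)$-sparse, is supported in $U$ and has norm $O(\eta)$. Thus (5) gives $|D(R')|=|D(\varepsilon_k)|+O(\eta^2)$. With $r=r(R)\ge3$, formula (2) gives, for any $Z$,
$$|T_r(R,Z)-\kappa_{rj}R_j^{r-1}Z_j|\le\Lambda\|R-e\|^2\|Z\|.$$
Taking $Z=\Pi R'$, we conclude that
$$|\tilde T_r(R,\Pi R')|=|\kappa_{rj}|\,\theta^{r-1}|D(\varepsilon_k)|+O(\eta^2+\zeta).\tag{6}$$

Next, (5) with $F=e$ gives $1-\theta h(e)=O(\eta)$, so $\theta|h(\varepsilon_j)|\ge1/2$. By (1), $j$ is either $z$ or a child of $z$.

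If $z$ is a sink, then $j=z$. Every $\Pi F$ is supported in $U\setminus z$, so $D$ vanishes identically. By (6), $z$ is accepted.

Suppose $z$ is not a sink. For $k\in U\setminus j$,
$$|D(\varepsilon_k)|=\theta|h(\varepsilon_k)|\ge\tfrac12\,\bigl|\varepsilon_k[z]/\varepsilon_j[z]\bigr|.$$
If $j\ne z$, take $k=z$. The ratio is then $1/|b_{jz}|\ge\rho$ by (C4). If $j=z$, take $k$ to be the earliest child of $z$ in $U$ under a fixed topological ordering. Any other directed path from $z$ to $k$ would pass through an earlier child in $U$. So (C3) applies, and the ratio is $|b_{kz}|\ge\rho$.

In both cases $|D(\varepsilon_k)|\ge\rho/2$. Since $\theta^{r-1}\ge1/2$, the statistic (6) for the representative with label $k$ is at least $\kappa\rho/16-O(\eta^2+\zeta)>\kappa\rho/32$. Hence $z$ is rejected. $\square$

## 7 Root decision

We now show that loadings can be estimated to within $O(\zeta)$ even when $\eta$ is a small constant.

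Write $\mathcal R(V)=\{R^1,\dots,R^p\}$ and $r_k=r(R^k)$. The computation works with any numbering, so in the analysis we let $R^k$ have label $k$. Put $e_j=\langle R^j,\varepsilon_j\rangle\varepsilon_j$. Any $R\in\mathcal E$ can be written as
$$R=\sum_j\phi_j(R)\,e_j,\qquad\phi_j(R)=R_j/\langle R^j,\varepsilon_j\rangle .$$
Set $R^0=\alpha R/4$, where $\alpha\le1$ is a constant fixed below.

Consider arrays $x=(g,A)$ with entries $g_{rj}$ and $A_{lj}$, for $3\le r\le K$, $j\in V$ and $l\in V\cup\{0\}$. Let $\mathcal D$ be the set of arrays with
$$|g_{rj}|\le2\Lambda,\qquad|g_{r_jj}|\ge\kappa/8,\qquad A_{jj}=1,\qquad\sum_{j\ne l}A_{lj}^2\le\alpha^2 .$$
Define $\Phi(x)=(g',A')$ by $A'_{jj}=1$ and
$$\begin{aligned}g'_{rk}&=\tilde T_r(R^k,R^k)-\sum_{j\ne k}g_{rj}A_{kj}^r,\\ A'_{lk}&=\frac1{g_{r_kk}}\Bigl\{\tilde T_{r_k}(R^k,R^l)-\sum_{j\ne k}g_{r_kj}A_{kj}^{r_k-1}A_{lj}\Bigr\}\qquad(l\ne k).\end{aligned}\tag{7}$$

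Start anywhere in $\mathcal D$. Repeat $\lceil\log_2(1/\zeta)\rceil$ times: apply $\Phi$, then move to a nearest point of $\mathcal D$ in the entrywise maximum norm. Such a point is found by moving each $g_{rj}$ to its nearest allowed value and soft-thresholding the off-diagonal part of each row of $A$ at the smallest feasible level. Output $\tilde\phi_j(R)=4A_{0j}/\alpha$.

**Lemma 3.** *There is a choice of $\alpha$ such that the following holds. If (A1) and (A2) hold, $\eta\le c$, and $\tilde T$ is accurate at the pairs in (7), then $\max_j|\tilde\phi_j(R)-\phi_j(R)|\le C\zeta$.*

*Proof.* Let $g^*_{rj}$ be the $r$th cumulant of $e_j$, and write $R^l=\sum_jA^*_{lj}e_j$. By Lemma 1, $x^*=(g^*,A^*)$ lies in $\mathcal D$ once $\eta\le c\alpha$. For row $0$ this uses $\sum_j\phi_j(R)^2\le4\|R\|^2\le16$. With $T$ in place of $\tilde T$, the array $x^*$ is a fixed point of (7).

Let $x\in\mathcal D$ and $\Delta=\|x-x^*\|_\infty$. We compare the sums in (7) at $x$ and $x^*$. In the second sum, the term with $j=l$ is $g_{r_kl}A_{kl}^{r_k-1}$, and it changes by at most $C\alpha\Delta$. Every other term of either sum is an entry of $g$ times a monomial of degree at least three in off-diagonal entries. Its change is at most $C\Delta$ times the sum of the squares of those entries at $x$ and $x^*$. The row constraints bound the total of these changes by $C\alpha^2\Delta$.

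Writing $S(x)$ for the second sum, we have
$$A'_{lk}-A^*_{lk}=\frac{O(\zeta)+S(x^*)-S(x)+(g^*_{r_kk}-g_{r_kk})A^*_{lk}}{g_{r_kk}}.$$
Therefore $\|\Phi(x)-x^*\|_\infty\le C_2(\zeta+\alpha\Delta)$, with $C_2\ge1$ independent of $\alpha$. Moving to a nearest point of $\mathcal D$ at most doubles the distance to $x^*$. With $\alpha=1/(4C_2)$, one iteration turns an error $\Delta$ into at most $\Delta/2+2C_2\zeta$. The initial error is at most $4\Lambda$, so the final error is $O(\zeta)$. $\square$

**Lemma 4.** *Let $\Theta$ be ancestral and $v\notin\Theta$. Assume*

1. *(C5), (A1) and (A2) hold;*
2. *$\tilde T$ is accurate at the pairs used to test $v$;*
3. *$\eta\le c/L$ and $\zeta\le c\rho$.*

*Then Algorithm 2 accepts $v$ if and only if $\mathrm{pa}(v)\subseteq\Theta$.*

*Proof.* Every form supported in $\Theta\cup\{v\}$ satisfies $R_v=\sigma_vR[v]$. A form selected in Step 1 thus has $|R_v|\ge1/(2L)$. Its loadings away from its label are $O(\eta)$, so its label is $v$ and $|R_v|\ge1/2$. Step 2 therefore examines exactly the indices $j\notin\Theta\cup\{v\}$.

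Suppose $\mathrm{pa}(v)\subseteq\Theta$. The form of Lemma 1(1) has $|R[v]|\ge(1-\eta)/L$, so Step 1 selects some $R$. The set $\Theta\cup\{v\}$ is ancestral, so every examined $\phi_j(R)$ is zero. By Lemma 3, $v$ is accepted.

Otherwise, let $u$ be the latest parent of $v$ outside $\Theta$ under a fixed topological ordering. No member of $\Theta$ and no other parent of $v$ descends from $u$. So (C3) applies to $u\to v$, and any selected $R$ has
$$R_u=R[v]\,\beta_{vu}\sigma_u=b_{vu}R_v .$$
Hence $|\phi_u(R)|\ge\rho/4$, and by Lemma 3 $v$ is rejected. $\square$

## 8 Algorithm correctness

Run either algorithm with every decision replaced by the correct one, so that each round takes exactly the current sinks or roots. Let $\mathcal P$ be the set of pairs at which this run evaluates $\tilde T$. The sets $U$ or $\Theta$ that it visits are determined by $\mathcal G$. Thus $\mathcal P$ depends only on $\mathcal G$ and the first half of the sample. When Lemma 1 applies, $|\mathcal P|\le2p^3$.

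**Theorem 2.** *Assume (A1) and (A2), that $\zeta\le c\rho$, and that $\tilde T$ is accurate on $\mathcal P$.*

1. *Under (C4) and $\eta^2\le c\rho$, Algorithm 1 returns a topological ordering.*
2. *Under (C5) and $\eta\le c/L$, Algorithm 2 returns a topological ordering.*

*Proof.* By Lemma 2 or Lemma 4 and induction on the rounds, the actual run coincides with the run that defines $\mathcal P$. The sets $U$ and $\Theta$ stay ancestral, and each round takes at least one node. Nodes taken in the same round are nonadjacent, and all other edges point forward in the list. $\square$

## 9 High dimensional consistency

Since forms are centered, $T_r(F,Z)$ is a fixed polynomial in the moments $\mathbb E(F^aZ^b)$ with $b\in\{0,1\}$ and $2\le a+b\le r$. Each monomial has total degree $r-1$ in $F$ and $1$ in $Z$.

Fix $0<\delta\le1/2$. Divide the two halves of the sample into $N_1$ and $N_2$ equal blocks, discarding remainders. Here $N_1$ and $N_2$ are the least odd integers with
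$$N_1\ge C\{J\log(ep/J)+\log(1/\delta)\},\qquad N_2\ge C\log(p/\delta).$$
Replace each moment by the median of its block averages. This defines $\hat T_r$ on the first half and $\tilde T_r$ on the second.

Let $Q(F)$ be the average of $F^2$ over all blocks of the first half. For each $S\subseteq V$ with $|S|\le s$, take a cubic grid of forms supported in $S$ that is an $\eta/2$-net, in the norm $Q^{1/2}$, of
$$\{F:F\text{ is supported in }S,\ Q(F)\le3p/\delta\}.$$
Let $\mathcal N$ consist of the grid points with $|\hat T_2(F,F)-1|\le4\eta$.

We use two classical results.

- Any $N\ge d$ real polynomials of degree at most $k$ in $d$ variables have at most $(8ekN/d)^d$ sign patterns. This is Warren's bound, in the form of Goldberg and Jerrum (1995).
- For a class of events with growth function $\mathcal S$ and $N\ge2/t^2$ i.i.d. observations, the probability that some empirical frequency errs by more than $t$ is at most $4\mathcal S(2N)e^{-Nt^2/8}$ (Vapnik and Chervonenkis, 1971).

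**Lemma 5.** *Let $\eta,\zeta\le c$ and $n\ge C(N_1/\eta^2+N_2/\zeta^2)$. With probability at least $1-\delta$, (A1) and (A2) hold and $\tilde T$ is accurate on $\mathcal P$.*

*Proof.* The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\mathbb EF^{2K}\le C\,\mathbb E\Bigl(\sum_jF_j^2\varepsilon_j^2\Bigr)^K\le CM\|F\|^{2K}.$$
By Hölder's inequality, $\mathrm{Var}(F^aZ^b)\le C_3\|F\|^{2a}\|Z\|^{2b}$. Fix $a$ and $b$. Call a block of size $m$ *bad* for $(F,Z)$ if
$$\{\text{block average of }F^aZ^b-\mathbb E(F^aZ^b)\}^2>8C_3\|F\|^{2a}\|Z\|^{2b}/m.$$
By Chebyshev's inequality, this has probability at most $1/8$.

For a given block and two given supports of size $s$, badness is a polynomial inequality of degree at most $2K$ in $2s$ coefficients. Treat the blocks as observations. The probability that some $s$-sparse pair has more than $3N_1/8$ bad blocks is then at most
$$4\binom ps^2\Bigl(\frac{16eKN_1}{s}\Bigr)^{2s}e^{-N_1/128}\le\frac{\delta}{6K}.$$
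The last step uses $J\le s\le6J$ and the choice of $N_1$. There are at most $2K$ choices of $(a,b)$. So with probability at least $1-\delta/3$, every median is within $C(N_1/n)^{1/2}\|F\|^a\|Z\|^b$ of its target. Substituting into the polynomial for $T_r$ gives (A1).

By Markov's inequality, the first-half average of $\sum_j\varepsilon_j^2$ is at most $3p/\delta$ with probability at least $1-\delta/3$. Then Cauchy–Schwarz gives $Q(F)\le3p/\delta$ for every unit form. A mean of nonnegative numbers is at least half their median, so (A1) gives
$$Q(F)\ge\hat T_2(F,F)/2\ge\|F\|^2/4$$
for $s$-sparse $F$. Each unit $s$-sparse form is therefore within $\eta$ of a point $F'$ of the grid for its support. This point is retained, because $\hat T_2(F',F')$ lies between $(1-\eta)^3$ and $(1+\eta)^3$. Every retained point has squared norm within $5\eta/(1-\eta)\le6\eta$ of $1$. This proves (A2).

Finally, condition on a first half satisfying (A1) and (A2). The set $\mathcal P$ is then fixed and has at most $2p^3$ elements. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ fewer than half of the $N_2$ blocks are bad for each pair in $\mathcal P$ and each $(a,b)$. Accuracy follows as before. $\square$

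**Theorem 3.** *Assume (C1)–(C3) and let $0<\delta\le1/2$. There is a constant $C$, depending only on $K,M,\kappa$, for which the following hold.*

1. *Under (C4), Algorithm 1 with $\eta=c\sqrt\rho$ and $\zeta=c\rho$ returns a topological ordering with probability at least $1-\delta$ whenever*
$$n\ge C\Bigl\{\frac{J\log(ep/J)}{\rho}+\frac{\log(p/\delta)}{\rho^2}\Bigr\}.$$
2. *Under (C5), Algorithm 2 with $\eta=c/L$ and $\zeta=c\rho$ does so whenever*
$$n\ge C\bigl\{L^2J\log(ep/J)+(L^2+\rho^{-2})\log(p/\delta)\bigr\}.$$

*Both algorithms use $(np/\delta)^{O(J)}$ real arithmetic operations.*

*Proof.* Combine Theorem 2 and Lemma 5. The grids have $\{p/(\delta\eta)\}^{O(J)}$ points in total, and $n\ge\eta^{-2}$. All remaining work is polynomial in $n$, $p$ and the number of grid points. $\square$

**Remark.** For errors satisfying (C2), Statement 2 covers the setting of the 2017 manuscript. Its assumptions give $\lambda_{\min}\le\sigma_v^2\le M_1$, which is (C5) after a common rescaling. They also give (C3). Indeed, the residual of $Y_v$ on $\mathrm{pa}(v)\setminus u$ differs from $\sigma_v\varepsilon_v$ by a form of norm at most $|\beta_{vu}|\sqrt{M_1}$. Their statistic is Lipschitz in this residual and vanishes at $\sigma_v\varepsilon_v$. So $|\beta_{vu}|\ge c'\gamma$, with $c'$ depending on $K,M,M_1$. With these constants fixed, the sample requirement falls from $(\log p)^{2K}$ to $J\log(ep/J)$. Their assumptions do permit some Gaussian errors, which (C2) excludes.

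## 10 Lower bounds

Let $\xi=(X-3)/\sqrt3$, where $X$ has the Gamma distribution with shape $3$ and scale $1$. This law is log-concave and has third cumulant $2/\sqrt3$. In this section the constants in (C2) are taken to admit $\xi$; it is enough that $\kappa\le2/\sqrt3$ and $M\ge\mathbb E\xi^{2K}$. All claims of optimality and hardness in this paper refer to such constants. Let $\mathcal M_1$ and $\mathcal M_2$ be the model classes in the two parts of Theorem 3.

**Theorem 4.** *Let $\delta\le1/16$, and consider estimators that succeed with probability at least $1-\delta$ throughout the stated class.*

1. *Finding a topological ordering requires $n\ge c\rho^{-2}\log(p/\delta)$ in $\mathcal M_1$, and $n\ge c(L^2+\rho^{-2})\log(p/\delta)$ in $\mathcal M_2$.*
2. *If $3\le J\le p^{1/3}$ and $p\ge C$, it also requires $n\ge cJ\log p/\log(J\log p)$ in either class.*
3. *If $J\ge2$, finding the edge set requires $n\ge cp$ in either class, even when a topological ordering is given.*

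*Proof.* All $\varepsilon$'s below are independent copies of $\xi$, and unused nodes are isolated. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation is at most $H$, and $H^2$ is subadditive over products.

Suppose a density has an absolutely continuous square root and location Fisher information $I$. Shifting it by $t$ then costs at most $It^2/4$ in $H^2$. A Gamma law of shape $a>2$ and scale $1$ has $I=1/(a-2)$, so $\xi$ has $I=3$. We apply this bound conditionally on the other variables.

*Statement 1.* Compare $(\varepsilon_1,\rho\varepsilon_1+\varepsilon_2)$ with $(\varepsilon_1+\rho\varepsilon_2,\varepsilon_2)$. Both models are allowed in either class. The triangle inequality through $(\varepsilon_1,\varepsilon_2)$ gives $H^2\le3\rho^2$.

In $\mathcal M_2$, also compare
$$Y_1=L\varepsilon_1,\ \ Y_2=Y_1+\varepsilon_2\qquad\text{with}\qquad Y_2=L\varepsilon_1,\ \ Y_1=Y_2-\varepsilon_2 .$$
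In the coordinates $(Y_1/L,Y_2-Y_1)$ these are $(\varepsilon_1,\varepsilon_2)$ and $(\varepsilon_1-\varepsilon_2/L,\varepsilon_2)$. Hence $H^2\le3/(4L^2)$.

For either comparison, form $\lfloor p/2\rfloor$ independent pairs and choose their directions by independent fair coins. The Bayes error for one pair is at least $\frac14(1-H^2/2)^{2n}\ge\frac14e^{-2nH^2}$. A topological ordering determines every direction, and the posterior factorizes over pairs. Therefore
$$1-\delta\le\exp\bigl(-\tfrac14\lfloor p/2\rfloor e^{-2nH^2}\bigr).$$
It follows that $2nH^2\ge\log\{\lfloor p/2\rfloor/(8\delta)\}\ge c\log(p/\delta)$.

*Statement 2.* We use a second moment calculation of the kind used for sparse regression by Reeves et al. (2019). Put
$$k=\lfloor(J-1)/2\rfloor,\qquad m=\lceil\log p\rceil,\qquad q=\lfloor(p-2)/(2km)\rfloor,$$
and suppose $n\le k\log p/\{6\log(3km)\}$.

Build two disjoint pools of nodes. Each has $k$ groups of $q$ disjoint directed paths, and each path has $m$ nodes and unit weights. From every group choose one path uniformly and independently. Let $S_i$ be the sum of the last variables of the chosen paths in pool $i$. Add two nodes with
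$$Y_u=S_1+\varepsilon_u,\qquad Y_v=Y_u-S_1+S_2+\varepsilon_v=S_2+\varepsilon_v+\varepsilon_u .$$
The competing mixture exchanges the roles of $(u,S_1)$ and $(v,S_2)$. All weights are $\pm1$, all error variances are $1$, and in-degrees are at most $2k+1\le J$. So these models lie in both classes.

Let $W_1$ and $W_2$ be the vectors of $n$ observations of $S_1+\varepsilon_u$ and $S_2+\varepsilon_v$. The marginal law of $W_i$ does not depend on the chosen paths. We bound the $\chi^2$ divergence of the joint law of $W_i$ and the data of pool $i$ from the product of their marginals.

Let $f_a$ be the Gamma density of shape $a$. For $a>0$ and $b>1$,
$$\iint\frac{f_a(x)f_b(y)^2}{f_{a+b}(x+y)}\,dx\,dy=\frac{\Gamma(a+b)\,\mathrm B(a,b-1)}{\Gamma(a)\Gamma(b)}=\frac{a+b-1}{b-1}.$$
Here we used $\int_0^\infty x^{a-1}(x+y)^{1-a-b}dx=y^{1-b}\,\mathrm B(a,b-1)$.

Take two choices of paths that agree in $t$ groups, and condition on the sum of their common endpoints. The remaining summands are independent. So for one observation, the expected product of the two likelihood ratios under the product law is the integral above with $a=3tm$ and $b=3(k-t)m+3$. It equals
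$$\frac{3km+2}{3(k-t)m+2}\le(3km)^{t/k},$$
by convexity of the logarithm of the left side in $t$. For $t=0$ the expected product is $1$, in agreement with this formula. Since $t$ is binomial with parameters $k$ and $1/q$,
$$1+\chi^2\le\bigl\{1+(3km)^{n/k}/q\bigr\}^k\le\exp(kp^{1/6}/q)=1+o(1)$$
as $p\to\infty$, uniformly in $J\le p^{1/3}$.

In the first mixture we observe the pools, $W_1$, and $W_2$ shifted by the $n$ values of $\varepsilon_u$. We make three changes.

1. Replace $W_2$ by an independent copy. This costs $o(1)$ in total variation.
2. Remove the shift. Each entry of $W_2$ has Fisher information $3/(3km+1)$, so this costs at most $\{n/(4km)\}^{1/2}=o(1)$.
3. Replace $W_1$ by an independent copy, again at cost $o(1)$.

The same steps take the second mixture to the same product law. No ordering is valid under both mixtures, so the worst-case error probability is at least $1/2-o(1)$. Since $k\ge J/4$, Statement 2 follows.

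*Statement 3.* Daskalakis et al. (2025) show that large total outgoing weight obstructs edge recovery in Gaussian models. The following construction has that effect within our classes.

Let $m$ be the largest power of two with $2m+1\le p$. Give a root $u$ exactly $m$ children, and sum those children along a binary tree, with unit weights and unit error variances throughout. The last node $w$ satisfies $Y_w=mY_u+N$, where $\mathbb EN^2=2m-1$. Add a node $v$ with either
$$Y_v=Y_w+Y_u+\varepsilon_v\qquad\text{or}\qquad Y_v=(1+1/m)Y_w+\varepsilon_v .$$
The two graphs differ but have the same topological orderings. All weights lie in $[1,2]$ and all in-degrees are at most $2$. The two conditional means differ by $N/m$, so $H^2\le3/(2m)$. Distinguishing the models requires $\sqrt n\,H\ge1-2\delta$, and hence $n\ge m/2\ge cp$. $\square$

Both parts of Theorem 3 are thus optimal for each fixed $J$. The first is also optimal uniformly over $J\le1/\rho$, and the second over $J\le(L\rho)^{-2}$. Letting $L\to\infty$ in Statement 1 shows that no finite sample size works under (C1)–(C3) alone.

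## 11 Algorithm refinements

**Recovering the edges.** By Theorem 4(3), logarithmic sample size for the edge set needs a further assumption. It is enough that no parent can be imitated by a few other variables.

**Corollary 1.** *Assume the conditions of either part of Theorem 3. Suppose that for every edge $u\to v$,*
$$\|Y_v-\sigma_v\varepsilon_v-Z\|\ge\nu\sigma_v$$
*for all $J$-sparse $Z$ supported in $V\setminus\{u,v\}$. If also $n\ge C\nu^{-2}\{J\log(ep/J)+\log(1/\delta)\}$, then $\mathcal G$ can be recovered with probability at least $1-\delta$.*

*Proof.* Decrease $\eta$, if necessary, so that $\eta\le c\nu$. Let $\Theta$ be the set of predecessors of $v$ in the ordering found. Among the members of $\mathcal E(\Theta\cup\{v\})$ not equivalent to a member of $\mathcal E(\Theta)$, choose $R$ with smallest support. Its label is $v$, and $R/R_v=(Y_v-Z)/\sigma_v$ for a $J$-sparse $Z$ supported in $\Theta$. Since $\|R/R_v-\varepsilon_v\|=O(\eta)<\nu$, the support of $Z$ contains every parent of $v$. By minimality and Lemma 1(1), it equals $\mathrm{pa}(v)$. $\square$

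Under an eigenvalue bound, one may take $\nu=\sqrt{\lambda_{\min}}\,\min_{u\to v}|\beta_{vu}|/\sigma_v$.

**Bounded outgoing weight.** Algorithm 2 can also be freed from the units of measurement.

**Corollary 2.** *Theorem 3(2) remains true with (C5) replaced by $1+\sum_{j:\,v\in\mathrm{pa}(j)}b_{jv}^2\le L^2$ for all $v$, provided Step 1 uses the threshold $\mu_v/(4L)$, where $\mu_v=\max_{R\in\mathcal E}|R[v]|$.*

*Proof.* By (1) and Cauchy–Schwarz, $\sigma_v|F[v]|\le L\|F\|$. Together with Lemma 1(1), this gives $1/2\le\sigma_v\mu_v\le2L$. So the form of Lemma 1(1) passes Step 1 when $\mathrm{pa}(v)\subseteq\Theta$, and every form that passes has $|R_v|\ge1/(8L)$. These were the only two uses of (C5) in Lemma 4. $\square$

**Growing in-degree.** We have not determined the exact minimax rate for large $J$. For $J\le p^{1/3}$, with $\rho$ fixed in $\mathcal M_1$ or $L$ fixed in $\mathcal M_2$, our upper and lower bounds differ by at most a factor of order $\log(J\log p)$. We also do not know whether the factor $1/\rho$ in the first term of Theorem 3(1) is necessary.

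## References

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

*High Dimensional Non-Gaussian DAG Selection* (2017). Manuscript dated April 13, 2017.

Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks* 10, 626–634.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields* 175, 957–973.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

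Oh, S., Han, S. and Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.

Oh, S., Han, S. and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7, 2003–2030.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 41–59.

Zhao, R., He, X. and Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *Journal of Machine Learning Research* 23(269), 1–34.
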